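# Pilot-based Sampling: Tight Subsample-size Bounds for Least-squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based sampling replaces leverage scores by the residuals of one pilot estimate, which take only $O(nd)$ time to compute for $n$ data points in dimension $d$. We determine what this saving costs in the worst case. Consider any algorithm that knows the responses and row norms, evaluates the residuals of $k$ adaptively chosen pilots, and reads $r$ rows. For fixed $k$, $d\ge Ck^2$ and large $n$, we prove that $\Theta(d^{k/(k+1)}n^{1/(k+1)})$ rows are necessary and sufficient for a relative-error solution. The lower bound holds even for noiseless data with unit-norm rows. If the scaled condition number is at most $\kappa\le e^d$ and the relative error is $\varepsilon$, the same formula holds up to a logarithmic factor with $\min\{n,\kappa/\varepsilon\}$ in place of $n$. A subsample size nearly linear in $d$ takes $\Theta(\log n/\log\log n)$ pilots.

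## 1 Introduction

A large least-squares (LS) problem can be solved approximately from a small weighted subsample, provided that the important rows can be found. Leverage scores find them for every design matrix, and about $d\log d$ rows then suffice. The standard approximation of these scores takes $O(nd\log n)$ time [2]. Zhu [1] proposed a cheaper rule: fit a pilot $\beta_0$ and sample row $i$ in proportion to its gradient norm $\|x_i\|\,|y_i-x_i^T\beta_0|$. The error bound in [1], however, requires at least of order $\kappa^2\log d$ rows, where $\kappa$ is the scaled condition number defined below. It leaves open how much of this requirement could be removed by a better pilot, sampling rule or estimator.

In this paper we answer that question for all methods that see the unsampled rows only through their norms, responses and pilot residuals. With one pilot, the requirement can be lowered to about $\sqrt{d\kappa}$ rows and no further. Without a useful bound on the condition number, the threshold is $\sqrt{nd}$. With $k$ pilots, the exponent of $\kappa$ or $n$ is exactly $1/(k+1)$.

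The main result is the lower bound. We construct data with a hierarchy of increasingly rare rows, arranged so that each pilot exposes only one more level. For the upper bound, we refine the sampling probabilities with a single random pilot per round and finish with the Poisson sampling estimator of [1].

Section 2 defines the model and Section 3 gives the algorithm. The bounds are stated in Section 4 and the hard data set is described in Section 5. All proofs are in the Supplementary.

*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_M^2=v^TMv$. The orthogonal projection onto a subspace $F$ is $P_F$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Problem Set-up

Let $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times d}$ have full column rank, and let $y\in\mathbb R^n$. Write

$$\Sigma=X^TX,\qquad \hat\beta=\Sigma^{-1}X^Ty,\qquad e=y-X\hat\beta,\qquad \kappa(X)=\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)}.$$

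An estimate $\tilde\beta$ is *$\varepsilon$-accurate* if $\|X(\tilde\beta-\hat\beta)\|^2\le\varepsilon\|e\|^2$. Equivalently, its loss is at most $1+\varepsilon$ times the minimum.

A *$(k,r)$-algorithm* is given $y$, all the norms $\|x_i\|$, and a finite bound $\kappa\ge\kappa(X)$. It may perform the following operations adaptively and in any order:

(a) at most $k$ times, choose a *pilot* $\beta\in\mathbb R^d$ and receive all residuals $y-X\beta$;

(b) at most $r$ times, choose an index $i$ and *read* $x_i$.

Its randomness, computation and output are unrestricted. Gradient-based sampling with a pilot fitted on a uniform subsample is such an algorithm with $k=1$, where $r$ counts both subsamples.

Let $r_k=r_k(n,d,\kappa,\varepsilon)$ be the least $r$ for which some $(k,r)$-algorithm is $\varepsilon$-accurate with probability at least $2/3$ on every data set with at most $n$ rows and $\kappa(X)\le\kappa$.

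**Related Work.** Wang, Zou and Wang [4] derived asymptotically optimal probabilities for Poisson subsampling. Our question is how large the subsample must be before a guarantee can hold uniformly over data sets.

The closest upper bounds are the iterative schemes of Li, Miller and Peng [5] and Cohen et al. [6], which alternate between sampling rows and improving estimates of the leverage scores. Following Spielman and Srivastava [7], such estimates are computed from a batch of random vectors, $O(\log n)$ per round for constant distortion. Algorithm 1 is a version of the refinement scheme of [6], and Lemma 6 is a weighted form of their Theorem 1. Our addition is that one vector per round suffices, which is needed to reach the optimal exponent. An analogous $\sqrt n$ balance occurs in Clarkson's algorithm for linear programming [8].

Among lower bounds, Chen and Price [9] proved that $\Omega(d/\varepsilon)$ responses must be observed in active regression. Dereziński, Epperly and Meyer [10] proved that solving a $d\times d$ system from products $X\beta$ alone takes $\Omega(d)$ products. Neither bound grows with $n$, and we know of no earlier lower bound showing that the trade-off in iterative row sampling is necessary. Hiding an instance by a random rotation, as in Lemma 2, is an established technique [10, 11].

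## 3 Pilot-based Sampling Algorithm

**Choosing the pilots.** In [1] the pilot is meant to be close to $\hat\beta$. Our pilots are instead large in the directions that the sample covers poorly. If $H$ is the weighted Gram matrix of the sample and $\beta\sim N(0,H^{-1})$, then $(x_i^T\beta)^2$ has mean $x_i^TH^{-1}x_i$. It can be computed from $y_i$ and the residual.

**One pilot per round.** A single squared Gaussian often falls far below its mean. This is tolerable because $H$ comes from a heavily thinned sample, so $x_i^TH^{-1}x_i$ usually exceeds the true leverage score by a wide margin.

---

**Algorithm 1** Pilot-based sampling with parameter $B\ge4$

- **Initial probabilities:**

  (1) Put $N=dB^{k+1}$, $\lambda=\operatorname{tr}\Sigma/\kappa$ and $p_i^{(0)}=\min\{1,\ N/n+N\|x_i\|^2/\operatorname{tr}\Sigma\}$.

- **Pilots:** for $j=1,\dots,k$, with $\alpha_j=B^{j-k-1}$:

  (2) Read a Poisson sample $S_j$, including row $i$ independently with probability $\alpha_jp_i^{(j-1)}$.

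  (3) Form $H_j=\alpha_j\lambda I+\sum_{i\in S_j}x_ix_i^T/p_i^{(j-1)}$ and evaluate a pilot $\beta_j\sim N(0,H_j^{-1})$.

  (4) Set $p_i^{(j)}=\min\{p_i^{(j-1)},(x_i^T\beta_j)^2\}$.

- **Estimation:**

  (5) Read a Poisson sample $S$ with probabilities $p_i^{(k)}$. Return a minimizer of $\sum_{i\in S}(y_i-x_i^T\beta)^2/p_i^{(k)}$.

---

*Remarks on Algorithm 1.* (a) Zero rows are ignored, and all other probabilities are almost surely positive. (b) If $r\ge kd$ rows are read, the running time is $O(knd+rd^2)$. For $k=1$ this is the running time of gradient-based sampling.

## 4 Subsample-size Analysis of Sampling Algorithms

Our main result applies to every algorithm in the model.

**Theorem 1.** *There are absolute constants $C_0,C,c$ with the following property. Let $k\ge1$, $d\ge C_0k^2$ and $0<\vartheta\le1$, and suppose that*

$$B:=\Big(\frac{n}{C_0d}\Big)^{1/(k+1)}\ge\frac2\vartheta .$$

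*Put $\Lambda(n)=(Ck)^{2k+2}n^{33/d}\log n$. There is a distribution over data sets with $n$ rows such that, for every $(k,r)$-algorithm with $r\le c\,dB/k$, with probability at least $0.9$,*

$$\|x_i\|=1\ \text{for all }i,\qquad \kappa(X)\le\vartheta n\Lambda(n),\qquad \|X(\tilde\beta-\hat\beta)\|^2>\frac{\vartheta}{400}\|e\|^2 .$$

*When $\vartheta=1$, the data are noiseless, so $e=0$.*

*Remarks on Theorem 1.* (a) The case $\vartheta=1$ rules out every finite approximation ratio. (b) The case $B=2/\vartheta$ shows that accuracy $\varepsilon$ takes $\Omega(d/(k\varepsilon))$ rows. Thus a fixed number of pilots cannot improve the worst-case rate $r^{-1/2}$ either.

The next theorem gives the upper bounds.

**Theorem 2.** *Let $k\ge1$, $0<\varepsilon\le1$ and $L=\varepsilon^{-1}+\log d$.*

*(a) If $dB^{k+1}\ge\min\{n,C\kappa L\}$ and $B\ge CdL(d+L)$, then Algorithm 1 reads at most $2(k+1)dB$ rows in expectation and is $\varepsilon$-accurate with probability at least $0.9$. Consequently,*

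$$r_k\le Ck\Big[d\Big(\frac{\min\{n,\kappa L\}}{d}\Big)^{1/(k+1)}+d^2L(d+L)\Big].$$

*(b) For all $n,d,\kappa$, we have $r_k\le Ck\,dL^2n^{20/k}$.*

Part (a) has the optimal exponent, and part (b) covers subsample sizes close to $d$. Together with Theorem 1 they give the following.

**Corollary 1.** *In (a) and (b), assume $0<\varepsilon\le1$, $d\ge C_0k^2$ and $\min\{n,\kappa\}\ge(d/\varepsilon)^{Ck}$.*

*(a) If $\kappa\ge n^2$, then*

$$\frac ck\,d^{\frac k{k+1}}n^{\frac1{k+1}}\ \le\ r_k\ \le\ Ck\,d^{\frac k{k+1}}n^{\frac1{k+1}}.$$

*(b) If $d\ge\log\kappa$, then $r_k$ is within a factor $C_k(\log\kappa)^{1/(k+1)}$ of*

$$d^{\frac k{k+1}}\min\{n,\kappa/\varepsilon\}^{\frac1{k+1}},$$

*where $C_k$ depends only on $k$.*

*(c) Fix $\varepsilon\in(0,1]$, and let $n\to\infty$ with $\log^2n\le d\le\sqrt n$ and $\kappa\ge n^2$. The least $k$ with $r_k\le d\log^4n$ is $\Theta(\log n/\log\log n)$.*

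The corollary measures how far the results of [1] can be improved. By Cauchy–Schwarz, the quantity $\sigma_\Sigma^2=n^{-2}\sum_i\|x_i\|^4/\pi_i$ in Theorem 1 of [1] is at least $(\operatorname{tr}\Sigma/n)^2$. The hypothesis of that theorem therefore forces $r>8\kappa(X)^2\log d$, and on noiseless data its conclusion is exact recovery. In the range of part (b), the true one-pilot threshold for that conclusion is $\sqrt{d\min\{n,\kappa\}}$, up to a factor $O(\sqrt{\log\kappa})$.

Part (c) concerns the factor $\log n$ that gradient-based sampling saves over approximate leverage scores. A method built on pilot residuals must give back all but $\log\log n$ of this factor to reach a comparable worst-case subsample size.

## 5 A Hard Data Set

We now define the distribution in Theorem 1. Put

$$q=k+1,\qquad m=\Big\lfloor\frac d{2k+4}\Big\rfloor,\qquad D=d-(k+2)m\ge\frac d2,\qquad \eta=\frac1{16q},$$

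$$T=(100n2^k)^{8/D}-1,\qquad \Delta=\frac1{10(DT+k)},\qquad \sigma^2=\frac{\Delta}{24(m+\log n)} .$$

Split $\mathbb R^d=\mathbb R^D\oplus W$, where $W=W_0\oplus\dots\oplus W_{k+1}$ and each block has dimension $m$. Write $P_j=P_{W_j}$.

**Latent rows.** The rows are independent copies of the following construction. Draw a *level* $\ell\in\{0,\dots,k+1\}$ with

$$\Pr(\ell\ge j)=B^{-j}\quad(0\le j\le k),\qquad \Pr(\ell=k+1)=B^{-k-1}/\vartheta .$$

A row of level $k+1$ is *active* ($A=1$) with probability $\vartheta$. All other rows have $A=0$. We call $(\ell,A)$ the *type* of the row. Since $B\ge2/\vartheta$,

$$\Pr(\ell=t)\ge B^{-t}/2\quad(0\le t\le k),\qquad \Pr(A=1)=B^{-k-1}.\tag{1}$$

Independently draw standard Gaussian vectors $\gamma_j\in W_j$ for $0\le j\le k+1$, and a uniform unit vector $\omega\in\mathbb R^D$. Set

$$z=\sigma\Big(\sum_{j<\ell}\eta^j\gamma_j+\sqrt{1+1/q}\;\eta^\ell\gamma_\ell\Big),\qquad u=\rho\,\omega,\qquad \rho^2=1-\min\{\|z\|^2,\Delta\}.$$

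**Observed data.** Independently draw a Haar orthogonal map $U$ of $W$ and a standard Gaussian $\xi_0\in W$. Put $v=P_{k+1}\xi_0$ and $\xi_0'=\xi_0-v$. The data are

$$x_i=(u_i,Uz_i),\qquad y_i=\langle z_i,\xi_0'\rangle+A_i\langle z_i,v\rangle .$$

**Why the data are hard.** Reading rows of level $0$ reveals $UW_0$. A pilot in $W$ orthogonal to this space identifies the rows of level at least $1$, and reading them reveals $UW_1$. After $k$ such steps, the active rows are still only a $1/B$ fraction of the candidates, and about $m$ of them are needed to learn $v$.

Two features prevent shortcuts. The component $u$ makes the row norms equal. The factor $\sqrt{1+1/q}$ gives rows of level $t$ enough extra variance to hide rows of higher levels, even among the most extreme residuals.

## 6 Conclusion

We have determined the worst-case subsample size for LS with $k$ pilots, up to a factor $O(k^2)$ for large $n$ and $\kappa$. The dependence on the condition number in gradient-based sampling can be reduced to a square root, and no one-pilot method does better by more than a logarithmic factor.

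These bounds concern the information in pilot residuals. They are not running-time bounds for algorithms that combine rows, such as sparse sketches [3]. It remains open whether the exponent $1/(k+1)$ persists when each pilot also returns the summed gradient $X^T(y-X\beta)$.

## Supplementary: Technical Results

We use three published facts.

**(F1)** [12, Theorem II.13] The singular values of an $m\times s$ standard Gaussian matrix, $s\le m$, lie within $\sqrt s+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

**(F2)** [13, Theorem 4.6.1] For every $K,\delta>0$ there is $C_{K,\delta}$ with the following property. Take at least $C_{K,\delta}d$ independent centered isotropic vectors of dimension at most $d$ and subgaussian norm at most $K$. With probability at least $1-2e^{-d}$, their empirical second-moment matrix is within $\delta$ of $I$.

**(F3)** [14, Theorem 1.1] Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/R$. If its mean is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-de^{-R\mu/8}$. Deterministic summands need no norm bound, since they can be split into small pieces.

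### S.1 Lemmas for proving Theorem 1

We take $C_0$ large, so that $m\ge d/(12k)$ is a large multiple of $k$. We take $c$ small enough that $r\le mB/1600$.

By conditioning on its random bits, we may assume that the algorithm is deterministic. We may also assume that it uses exactly $k$ pilots and never reads a row twice. We always tell it that the row norms are $1$. On inputs that violate its promises, we let it continue arbitrarily within its budget.

We work in *latent coordinates*, obtained by applying $I\oplus U^T$ to the rows, pilots and estimates. Row $i$ is then $(u_i,z_i)$, and we write pilot $t$ as $(a_t,b_t)$. Let $\Gamma=E\Sigma$ in these coordinates. It is block diagonal and is a multiple of the identity on each block. Let $\nu$ be its eigenvalue on $W_{k+1}$.

**Lemma 1.** *With probability at least $0.98$, all rows have norm $1$, $\kappa(X)\le\vartheta n\Lambda(n)$, and*

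$$\Sigma\succeq0.99\,\Gamma,\qquad \|\hat\beta-\xi_0'-\vartheta v\|_\Gamma\le\frac{\vartheta\sqrt\nu\,\|v\|}{50},\qquad \|e\|^2\le2\vartheta\nu\|v\|^2 .$$

*Proof.* Since $Ee^{\chi_m^2/3}=3^{m/2}$, we have $\Pr(\chi^2_m>2m+6\log n)\le n^{-2}$. A union bound shows that, with probability at least $0.99$, every row satisfies $\|z_i\|^2\le4\sigma^2(2m+6\log n)\le\Delta$. All rows then have norm $1$.

Let $\Sigma_a$ be the Gram matrix of the active rows and $\Gamma_a=E\Sigma_a$. Then $\Gamma_a\preceq\vartheta\Gamma$ and $\Gamma_av=\vartheta\nu v$. By (1), each level, and also the set of active rows, has expected size at least $C_0d$. Within each of these $k+3$ classes, the whitened rows consist of Gaussian blocks and a bounded multiple of $\sqrt D\,\omega$. Their subgaussian norm is therefore bounded by an absolute constant. Chernoff bounds for the class sizes and (F2) give, with probability at least $0.99$,

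$$\|\Gamma^{-1/2}\Sigma\Gamma^{-1/2}-I\|\le\tfrac1{101},\qquad \|\Gamma_a^{-1/2}\Sigma_a\Gamma_a^{-1/2}-I\|\le\tfrac1{101}.\tag{A.1}$$

We have $\hat\beta=\xi_0'+\Sigma^{-1}\Sigma_av$, and hence

$$\hat\beta-\xi_0'-\vartheta v=\Sigma^{-1}\big[(\Sigma_a-\Gamma_a)v-\vartheta(\Sigma-\Gamma)v\big].$$

By (A.1), each term in the bracket has $\Gamma^{-1}$-norm at most $\vartheta\sqrt\nu\|v\|/101$. Also $\|\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\|\le101/100$. This proves the bound on $\hat\beta$. Comparing the losses of $\hat\beta$ and $\xi_0'$ gives $\|e\|^2\le v^T\Sigma_av\le2\vartheta\nu\|v\|^2$.

The eigenvalue of $\Gamma$ on $\mathbb R^D$ is at least $0.9n/D\ge n\sigma^2$. Therefore

$$\lambda_{\min}(\Gamma)\ge n\sigma^2\eta^{2q}\Pr(\ell=k+1)=C_0d\,\sigma^2\eta^{2q}/\vartheta .$$

Since $100\cdot2^k\le n$ and $e^x-1\le xe^x$, we have $\Delta^{-1}\le Cn^{32/d}\log n$. Moreover $(m+\log n)/d\le n^{1/d}$. Together with $\operatorname{tr}\Sigma=n$, these inequalities give the bound on $\kappa(X)$. ∎

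The rotation $U$ restricts the pilots that the algorithm can produce.

**Lemma 2.** *The experiment can be realized with standard Gaussian vectors $\xi_1,\dots,\xi_k\in W$ and a random seed $\zeta$, independent of each other, of $\xi_0$ and of the latent rows, so that:*

*(a) $b_t$ lies in the span of $\xi_1,\dots,\xi_t$ and the vectors $z_i$ read before pilot $t$;*

*(b) in latent coordinates, each query and the output are functions of $\zeta,\xi_1,\dots,\xi_k,y$, the earlier residuals and the rows already read.*

*Proof.* Condition on the latent rows and $\xi_0$. They determine $y$ and are independent of $U$. A read evaluates $U$ at $z_i$, and a pilot evaluates $U^T$ at the pilot's $W$-component. Suppose that the evaluations so far specify $U$ on a subspace $K$. By Haar invariance, the rest of $U$ is conditionally a uniformly random isometry from $K^\perp$ to $(UK)^\perp$. We can therefore generate $U$ as it is needed.

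For a read, map the normalized vector $P_{K^\perp}z_i$ to a uniform unit vector of $(UK)^\perp$, drawn using $\zeta$. For pilot $t$, declare its normalized component in $(UK)^\perp$ to be the image of the normalized vector $P_{K^\perp}\xi_t$. The latter is uniform in the sphere of $K^\perp$, because $\xi_t$ has not been used before. Zero components require no action. After the last query, complete $U$ using $\zeta$. Both claims follow from this construction. ∎

*Phase $t$*, for $0\le t\le k$, is the period in which exactly $t$ pilots have been evaluated. The *history* consists of:

- $\zeta,\xi_0,\dots,\xi_k$ and $y$;
- the two numbers $\langle u_i,a_s\rangle$ and $\langle z_i,b_s\rangle$, for every row $i$ and past pilot $s$;
- all latent variables of the rows already read.

Each query is determined by the history, and each part of its answer concerns a single row. By induction on the queries, the unread rows are conditionally independent given the history. Each has its prior law conditioned on its own answers, with the queries treated as fixed.

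Call an unread row *ordinary* in phase $t$ if the projection of $u_i$ onto $\operatorname{span}(a_1,\dots,a_t)$ has squared norm at most $T/(1+T)$. Call phase $t$ *regular* if, for both choices $b_0=\xi_0$ and $b_0=\xi_0'$,

$$\|P_sb\|\le4\|P_tb\|\qquad\text{for all }s>t\text{ and }b\in\operatorname{span}(b_0,\dots,b_t).\tag{A.2}$$

Both properties are determined by the history.

**Lemma 3.** *Suppose that phase $t$ is regular, and consider an ordinary unread row. Let $\mathcal T$ be a set of types with levels above $t$, and let $\pi$ be its prior probability. The measure*

$$\Pr\big(\text{type}\in\mathcal T,\ (\gamma_{t+1},\dots,\gamma_{k+1})\in\cdot\ \big|\ \text{history}\big)$$

*has a density with respect to standard Gaussian measure, and the $L^2$ norm of this density under that measure is at most $8B^t\pi$.*

*Proof.* By the triangle inequality it suffices to treat one type. We first condition only on $o=(y_i,\langle z,b_1\rangle,\dots,\langle z,b_t\rangle)$. Take $b_0=\xi_0$ if the type is active and $b_0=\xi_0'$ otherwise. Let $M_s$ have columns $P_sb_0,\dots,P_sb_t$. For $s\le t$ this matrix does not depend on the choice of $b_0$.

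With $o_-=\sigma\sum_{s<t}\eta^sM_s^T\gamma_s$, we have

$$o=\begin{cases}o_-+\sigma\eta^t\sqrt{1+1/q}\;M_t^T\gamma_t&\text{for level }t,\\[2pt] o_-+\sigma\eta^t(M_t^T\gamma_t+g)&\text{for the given type},\end{cases}$$

where $g$ is a linear function of $\gamma_{>t}=(\gamma_{t+1},\dots,\gamma_{k+1})$. By (A.2),

$$\operatorname{Cov}(g)\preceq\sum_{s>t}2\eta^{2(s-t)}M_s^TM_s\preceq64\eta^2M_t^TM_t .$$

Hence $g=M_t^T\delta$, where $\delta$ is a linear function of $\gamma_{>t}$, takes values in the column space of $M_t$, and has covariance $\preceq64\eta^2I$. This space has dimension at most $q$. On it, completing the square shows that the density of $N(\delta,I)$ is everywhere at most

$$\Psi=\exp\big(\tfrac12+\tfrac q2\|\delta\|^2\big)$$

times the density of $N(0,(1+1/q)I)$. Furthermore,

$$E\Psi^2\le \exp(1)\,(1-128q\eta^2)^{-q/2}=\exp(1)\,\big(1-\tfrac1{2q}\big)^{-q/2}\le4 .$$

Domination is preserved by a linear map and by adding the independent vector $o_-$. So the law of $o$, given the type and $\gamma_{>t}$, is at most $\Psi$ times its law given $\ell=t$. Both laws are Gaussian on the same subspace, so this holds pointwise for their densities. By Bayes' rule and (1), the required density given $o$ is at most $\pi\Psi/\Pr(\ell=t)\le2B^t\pi\Psi$.

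It remains to condition on the projection $w$ of $u$ onto $\operatorname{span}(a_1,\dots,a_t)$, a space of dimension $p\le k$. Given all the row's variables except $\omega$, the density of $w$ is

$$f_\rho(w)=c_{D,p}\,\rho^{-p}\big(1-\|w\|^2/\rho^2\big)_+^{(D-p-2)/2}.$$

For an ordinary row, $\|w\|^2/(1-\|w\|^2)\le T$. Since $1-\Delta\le\rho^2\le1$,

$$0.9\le(1-2T\Delta)^{D/2}\le\frac{f_\rho(w)}{f_1(w)}\le(1-\Delta)^{-k/2}\le\frac1{0.9}.$$

Conditioning on $w$ therefore multiplies the posterior by at most $2$. The final density is at most $4B^t\pi\Psi$, and $\|\Psi\|_{L^2}\le2$. ∎

Let $F\subset W_{k+1}$ be the span of $P_{k+1}b_1,\dots,P_{k+1}b_k$ and the vectors $\gamma_{i,k+1}$ of the active rows that are read.

**Lemma 4.** *With probability at least $0.98$, $\dim F\le m/16$ and $\operatorname{dist}(v,F)\ge\|v\|/4$.*

*Proof.* *Step 1: rows are ordinary.* Fix $i$ and condition on all the independent variables except $\omega_i$. Until row $i$ is read, $\omega_i$ is probed along at most $k$ adaptively chosen directions. By rotation invariance, its coordinates along their orthonormalization are distributed as its first coordinates. Its squared projection is thus stochastically at most $1-V$, where $V\sim\mathrm{Beta}(D/2-k,k)$ is the sum of its last $D-2k$ squared coordinates. Now

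$$EV^{-D/8}=\prod_{j=1}^k\frac{D/2-j}{D/2-j-D/8}\le2^k,$$

so $\Pr(1/V>1+T)\le1/(100n)$. With probability at least $0.99$, every row is ordinary for as long as it is unread.

*Step 2: few rare rows are found, and they are well spread.* For $1\le j\le k+1$, call a read in phase $t$ a *$j$-hit* if $t<j$ and the row has level at least $j$. When $t=k$, we also require the row to be active. A hit is *valid* if the phase is regular and the row is ordinary. Its *mark* is $(\gamma_j,\dots,\gamma_{k+1})$. There are no $0$-hits.

For $s\ge j$, let $G_{j,s}$ have as columns $P_s\xi_0,\dots,P_s\xi_k$ and the vectors $\gamma_{i,s}$ of the valid $j$-hits. Let $\mathcal E_j$ be the event that there are at most $m/32$ valid $j$-hits and that every $G_{j,s}$, $s\ge j$, has all its singular values in $[\sqrt m/2,2\sqrt m]$.

In phase $t$, the types that produce a $j$-hit have prior probability at most $B^{-t-1}$. Integrating out Gaussian coordinates does not increase an $L^2$ norm. So Lemma 3 shows that, given the history before a read, the law of its mark on the event of a valid $j$-hit has a density of $L^2(\mu)$ norm at most $8/B$. Here $\mu$ is standard Gaussian measure on marks.

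Fix $N$ of the $r$ read times and a set $\mathcal B$ of $N$-tuples of marks, which may depend on $\xi=(\xi_0,\dots,\xi_k)$. Applying Cauchy–Schwarz to these reads one at a time, from the last to the first, gives

$$\Pr(\text{all }N\text{ are valid }j\text{-hits, with marks in }\mathcal B\mid\xi)\le(8/B)^N\mu^{\otimes N}(\mathcal B)^{1/2}.\tag{A.3}$$

Recall that $8r/B\le m/200$. Take $N=\lfloor m/32\rfloor+1$ with no restriction on the marks. The probability of more than $m/32$ valid hits is then at most $(m/200)^N/N!\le2^{-m/32}$.

For $N\le m/32$, the matrices have at most $m/16$ columns. By (F1), independent Gaussian marks would violate the singular value condition with probability at most $2(k+2)e^{-m/32}$. Sum (A.3) over $N$ and the read times, and average over $\xi$ using Jensen's inequality. This gives

$$\Pr(\mathcal E_j^c)\le2^{-m/32}+e^{m/200}\sqrt{2(k+2)}\,e^{-m/64}.$$

Since $m$ is a large multiple of $k$, the events $\mathcal E_0,\dots,\mathcal E_{k+1}$ all hold with probability at least $0.99$.

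*Step 3: all phases are regular.* Work on the events of Steps 1 and 2. Suppose that the phases before $t\le k$ are regular. Then every row of level at least $t$ read before pilot $t$ is a valid $t$-hit. Rows of lower level vanish on the blocks $s\ge t$. By Lemma 2(a), any $b$ in (A.2) therefore satisfies

$$P_tb=G_{t,t}w,\qquad P_sb=G_{t,s}D_sw\quad(s>t),$$

for a coefficient vector $w$ and diagonal matrices $D_s$ with entries in $[0,1]$. The choice $b_0=\xi_0'$ only sets one entry of $D_{k+1}$ to zero. Thus $\|P_sb\|\le2\sqrt m\|w\|\le4\|P_tb\|$, and phase $t$ is regular. The same argument covers the base case $t=0$.

It follows that all $(k+1)$-hits are valid. By Lemma 2(a), $F$ lies in the span of the columns of $G_{k+1,k+1}$ other than its first column $v$. Hence $\dim F\le m/16$ and $\operatorname{dist}(v,F)\ge\sqrt m/2\ge\|v\|/4$. ∎

**Lemma 5.** *With probability at least $0.97$, $\|P_{k+1}\tilde\beta-\vartheta v\|\ge\vartheta\|v\|/8$.*

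*Proof.* Here we use a different conditioning, which keeps $v$ hidden. At the start, reveal $\zeta,\xi_0',\xi_1,\dots,\xi_k$ and all latent row variables except the vectors $\gamma_{i,k+1}$ of the active rows. For those rows, reveal $\|\gamma_{i,k+1}\|$ and $\langle\gamma_{i,k+1},v\rangle$. At pilot $t$, reveal their inner products with $P_{k+1}b_t$. When an active row is read, reveal its vector. By Lemma 2(b), this information determines the queries, $F$ and $\tilde\beta$.

Initially, the conditional joint law of $v$ and the hidden vectors is invariant under a common orthogonal map of $W_{k+1}$. Each pilot preserves invariance under the maps that also fix $P_{k+1}b_t$. Each read of an active row preserves invariance under the maps that also fix its vector. At the end, the direction of $P_{F^\perp}v$ is therefore conditionally uniform in $F^\perp$, the orthogonal complement of $F$ in $W_{k+1}$.

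Put $w=P_{k+1}\tilde\beta/\vartheta$. If $\|w-v\|<\operatorname{dist}(v,F)/2$, then the squared cosine between $P_{F^\perp}w$ and $P_{F^\perp}v$ exceeds $3/4$. When $\dim F\le m/16$, Markov's inequality bounds the conditional probability of this by $4/(3\dim F^\perp)\le0.01$. Lemma 4 completes the proof. ∎

### S.2 Proof of Theorem 1

The conclusions of Lemmas 1 and 5 hold together with probability at least $0.95$, and $v\ne0$ almost surely. Since $\Gamma$ is block diagonal and $P_{k+1}\xi_0'=0$,

$$\|\tilde\beta-\hat\beta\|_\Gamma\ge\sqrt\nu\,\|P_{k+1}\tilde\beta-\vartheta v\|-\frac{\vartheta\sqrt\nu\|v\|}{50}\ge\frac{\vartheta\sqrt\nu\|v\|}{10}.$$

Therefore

$$\|X(\tilde\beta-\hat\beta)\|^2>\frac{\vartheta^2\nu\|v\|^2}{200}\ge\frac{\vartheta}{400}\|e\|^2 .$$

If $\vartheta=1$, every row of level $k+1$ is active. Then $y_i=\langle z_i,\xi_0\rangle$ for all $i$, so $e=0$. ∎

### S.3 Lemma for proving Theorem 2

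**Lemma 6.** *Let $H_0\succ0$ and $\alpha,p_i\in(0,1]$. Let $S$ be a Poisson sample with probabilities $\alpha p_i$, and put $H=H_0+\sum_{i\in S}x_ix_i^T/p_i$. Then*

$$E\sum_i\min\{p_i,x_i^TH^{-1}x_i\}\le2d/\alpha .$$

*Proof.* Let $\tau_i'$ be the value of $x_i^TH^{-1}x_i$ when row $i$ is removed from $S$. It is at least $x_i^TH^{-1}x_i$ and is independent of the event $i\in S$. By the Sherman–Morrison formula,

$$d\ge E\sum_{i\in S}\frac{x_i^TH^{-1}x_i}{p_i}=\alpha\sum_iE\frac{p_i\tau_i'}{p_i+\tau_i'}\ge\frac\alpha2\sum_iE\min\{p_i,\tau_i'\}.\qquad∎$$

### S.4 Proof of Theorem 2

Let $R$ be a sufficiently large constant multiple of $L$, and note that $\lambda I\preceq\Sigma$. In each part we bound the expected number of reads and obtain success probability at least $0.9$. Stopping at ten times the bound on the expectation then gives the claim about $r_k$.

**Part (a).** We have $\sum_ip_i^{(0)}\le2dB^{k+1}$. By Jensen's inequality over $\beta_j$ and Lemma 6,

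$$E\sum_ip_i^{(j)}\le2d/\alpha_j=2dB^{k+1-j}.$$

Each of the $k+1$ samples therefore has expected size at most $2dB$.

Let $h_i=x_i^T\Sigma^{-1}x_i\le\kappa\|x_i\|^2/\operatorname{tr}\Sigma$ be the leverage scores. The first hypothesis gives $p_i^{(0)}\ge\min\{1,Rh_i\}$. Call row $i$ *lost* if $p_i^{(k)}<\min\{1,Rh_i\}$.

Put $\tau_{ij}=x_i^TH_j^{-1}x_i$ and $a=\Sigma^{-1}x_i$. Cauchy–Schwarz gives $h_i^2\le\tau_{ij}\,a^TH_ja$. Since $EH_j\preceq2\alpha_j\Sigma$, we obtain $E(h_i/\tau_{ij})\le2\alpha_j$. A standard Gaussian lies in $[-x,x]$ with probability at most $x$, so

$$\Pr(i\text{ is lost})\le\sum_{j=1}^kE\sqrt{Rh_i/\tau_{ij}}\le\sum_{j=1}^k\sqrt{2R\alpha_j}\le3\sqrt{R/B}=:\pi .$$

Change coordinates so that $\Sigma=I$ and $\|x_i\|^2=h_i$. With probability at least $1-2\pi d$, the lost rows have total leverage at most $1/2$. The other rows then have Gram matrix $\succeq I/2$. Put $w_i=\mathbf 1\{i\in S\}/p_i^{(k)}$ and $\Sigma_S=\sum_iw_ix_ix_i^T$. Applying (F3) to the rows that are not lost gives $\Sigma_S\succeq I/4$, except with further probability $de^{-R/16}$.

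Since $X^Te=0$,

$$\tilde\beta-\hat\beta=\Sigma_S^{-1}g,\qquad g=\sum_i(w_i-1)x_ie_i .$$

Given the probabilities, the rows that are not lost contribute a centered sum with second moment at most $\|e\|^2/R$. The lost rows contribute a vector whose unconditional expected norm is at most $2\pi\sum_i\sqrt{h_i}|e_i|\le2\pi\sqrt d\|e\|$. Hence

$$E\|g\|\le(R^{-1/2}+2\pi\sqrt d)\|e\|.$$

The choice of $R$ and the second hypothesis give $2\pi d+de^{-R/16}\le0.05$ and $E\|g\|\le\sqrt\varepsilon\|e\|/100$. By Markov's inequality, $4\|g\|\le\sqrt\varepsilon\|e\|$ with probability at least $0.96$. This proves (a).

**Part (b).** For $k<8$ we may read all rows. For $k\ge8$ we use a variant in which an underestimated row can recover in a later round. Put

$$\theta=\tfrac14(100n)^{-4/k},\qquad N_j=n(2\theta)^j,\qquad Q=\lceil k/4\rceil .$$

Let $J\ge0$ be the least integer with $N_J\le2d/\theta^3$. Then $J\le Q$, so $J+Q\le k$.

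Start with $H_0=\lambda I$. In round $j=1,\dots,J$:

1. Evaluate a pilot $\beta_j\sim N(0,H_{j-1}^{-1})$ and put $p_{ij}=\min\{1,(x_i^T\beta_j)^2\}$.
2. Read a Poisson sample $S_j$ with probabilities $\alpha_jp_{ij}$, where now $\alpha_j=2d/(\theta^3N_{j-1})<1$.
3. Set $H_j=H_{j-1}+\sum_{i\in S_j}x_ix_i^T/p_{ij}$.

Next evaluate $Q$ independent pilots $\beta_s'\sim N(0,H_J^{-1})$, and read a Poisson sample $S$ with probabilities

$$p_i=\min\Big\{1,\ R^2\theta^{-2}\max_{s\le Q}(x_i^T\beta_s')^2\Big\}.$$

Return the LS solution with weights $w_i+w_i'$, where $w_i=\mathbf 1\{i\in S\}/p_i$ and $w_i'=R^{-1}\sum_j\mathbf 1\{i\in S_j\}/p_{ij}$.

*Number of reads.* Let $\tau_{ij}=x_i^TH_j^{-1}x_i$, which is nonincreasing in $j$, and let $\Phi_j=E\sum_i\min\{1,\tau_{ij}\}$. Given the past, the inequality $(x_i^T\beta_j)^2\ge\theta^2\tau_{i,j-1}$ fails with probability at most $\theta$. When it holds, $\min\{1,\tau_{ij}\}\le\theta^{-2}\min\{p_{ij},\tau_{ij}\}$. Lemma 6 gives

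$$\Phi_j\le\theta\Phi_{j-1}+\frac{2d}{\alpha_j\theta^2}=\theta\Phi_{j-1}+\theta N_{j-1},$$

so $\Phi_j\le N_j$ by induction. By Jensen's inequality, $E|S_j|\le\alpha_j\Phi_{j-1}\le2d/\theta^3$ and $E|S|\le QR^2\theta^{-2}\Phi_J\le2QR^2d/\theta^5$. The total is at most $CkdL^2n^{20/k}$.

*Accuracy.* Put $M=H_J/R$. With probability at least $1-n\theta^Q\ge0.99$, every row has $p_i\ge\min\{1,Rx_i^TM^{-1}x_i\}$. On this event, apply (F3) after whitening by $\Sigma+M$. With probability at least $1-de^{-R/8}$,

$$M+\sum_iw_ix_ix_i^T\succeq\tfrac12(\Sigma+M).$$

The Gram matrix of the weighted problem is $\tilde\Sigma=M-\lambda I/R+\sum_iw_ix_ix_i^T$, and so $\tilde\Sigma\succeq(\Sigma+M)/4$. It also dominates $\sum_iw_i'x_ix_i^T$. With $g=\sum_i(w_i-1)x_ie_i$, these two facts give

$$\|X(\tilde\beta-\hat\beta)\|\le2\Big\|g+\sum_iw_i'x_ie_i\Big\|_{\tilde\Sigma^{-1}}\le4\|g\|_{(\Sigma+M)^{-1}}+2\Big(\sum_iw_i'e_i^2\Big)^{1/2}.$$

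The conditional mean of $\|g\|_{(\Sigma+M)^{-1}}^2$ is at most $\|e\|^2/R$. The numbers $\alpha_j<1$ at least double in each round, so

$$E\sum_iw_i'e_i^2\le\frac{\|e\|^2}{R}\sum_j\alpha_j\le\frac{2\|e\|^2}{R}.$$

Markov's inequality and the choice of $R$ prove (b). ∎

### S.5 Proof of Corollary 1

Take $\vartheta=\min\{1,400\varepsilon\}$, so that the conclusion of Theorem 1 excludes $\varepsilon$-accuracy. For a large enough constant $C$, the assumptions for (a) and (b) have three consequences:

- The additive term in Theorem 2(a) is at most the first term.
- We have $800\Lambda(N)\le\sqrt N$ for all $N\ge\min\{n,\kappa\}$.
- The hypothesis $B\ge2/\vartheta$ of Theorem 1 holds for any number of rows that is at least $\sqrt{\min\{n,\kappa\}}$.

For (a), apply Theorem 2(a), and apply Theorem 1 with $n$ rows. The hard data have $\kappa(X)\le n\Lambda(n)\le n^2\le\kappa$.

For (b), put $N=\min\{n,\kappa/\varepsilon\}\le\kappa^2$. The upper bound follows from Theorem 2(a), since $\min\{n,\kappa L\}\le N(1+\log d)$ and $d\le\kappa$. For the lower bound, apply Theorem 1 with $\lfloor N/(400\Lambda(N))\rfloor$ rows. The hard data then have $\kappa(X)\le\varepsilon N\le\kappa$. Finally, $d\ge\log\kappa$ gives $\Lambda(N)\le C_k\log\kappa$.

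For (c), Theorem 2(b) with $k=\lceil40\log n/\log\log n\rceil$ gives $r_k=O(d\log^{7/2}n)$. Conversely, take $k=\lfloor\log n/(20\log\log n)\rfloor$ and $\vartheta=1$. For large $n$ we have $d\ge C_0k^2$, $\Lambda(n)\le n$ and $B\ge\log^9n$. Theorem 1 then gives $r_k\ge c\,d\log^8n$. Since $r_k$ is nonincreasing in $k$, the claim follows. ∎
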